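# RATT Beyond the 0-1 Loss: Guaranteeing Generalization Without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RATT method of Garg, Balakrishnan, Kolter and Lipton certifies a classifier from its errors on clean and on randomly labeled training data. Its guarantee requires either (i) exact minimization of the 0-1 loss or (ii) an unverified assumption on the learner, such as stability. We prove the guarantee for every regularized empirical risk minimizer whose loss is larger on mistakes than on correct predictions. This includes the logistic, hinge and exponential losses over arbitrary model classes. Among binary margin losses the condition is also necessary, apart from the treatment of ties. Our bound is smaller than the original whenever the original is non-vacuous, and its leading constant is optimal for binary classification. With $k$ classes and $m$ randomly labeled points, we reduce the remainder from order $k/\sqrt m$ to the optimal order $\sqrt{k/m}$. We also cover Gibbs sampling and, at a logarithmic cost, remove the stability assumption for least squares. The key step is an exact comparison, proved by the polynomial method: for any empirical risk minimizer, the population tail probabilities of the training losses jointly dominate independent uniform variables.

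## 1 Introduction

Randomly Assign, Train and Track (RATT; Garg et al., 2021) adds randomly labeled inputs to a training set and records how well the trained model fits them. A good fit to the clean labels together with a poor fit to the random ones is taken as a certificate of low population error. At present this certificate can be justified in two ways. The first is the main theorem of Garg et al., which applies to any hypothesis class but requires empirical risk minimization (ERM) with the 0-1 loss. The second is to assume something about the learner: hypothesis stability for least squares, or, for deep networks, that the error on mislabeled training points does not much exceed the error on fresh mislabeled points.

Neither route gives an unconditional guarantee even for logistic regression. Optimality of the trained model controls the *average* of the loss being minimized, whereas the classification error counts how often that loss exceeds a *threshold*. An inequality between averages does not imply one between tail frequencies. Garg et al. list broader classes of losses and models as an open direction.

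In this paper, we show that ERM overfits at every threshold simultaneously. For each training point, consider the probability that a fresh point incurs at least as large a loss. For a model fixed in advance, these probabilities are independent and, absent ties, uniform. We prove that for any minimizer they jointly dominate independent uniforms (Theorem 2). No convexity, boundedness, stability or complexity condition is needed.

This yields three improvements to the RATT guarantee.

* **Losses.** The bound holds for every loss that is aligned with the error (Theorem 1). For convex problems it also holds for the squared loss, without stability (Theorem 4).
* **Constants.** In binary classification, the leading constant falls from about $2.71$ to the optimal $\sqrt2$. The new bound is stronger even for the 0-1 loss (Propositions 1 and 2).
* **Classes.** The remainder grows like $\sqrt k$ rather than $k$, which is optimal (Theorem 3 and Proposition 2).

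Our results concern global minimizers and Gibbs samples. They include such solutions for neural networks, but not arbitrary iterates of stochastic gradient descent (SGD). Some restriction is unavoidable: with three or more classes, the certificate for the argmax error can fail even at an exact cross-entropy minimizer (Proposition 4).

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $|\mathcal Y|=k\ge2$. For $k=2$ we take $\mathcal Y=\{-1,1\}$. The clean dataset is $S\sim\mathcal D^n$. The randomly labeled dataset $\tilde S$ consists of $m$ further draws from $\mathcal D$ whose labels are replaced by independent uniform labels.

The unobserved original labels split $\tilde S$ into a mislabeled part $\tilde S_M$ of size $m_1$ and a correctly labeled part $\tilde S_C$ of size $m_2\sim\mathrm{Bin}(m,1/k)$. Let $I$ be the set of mislabeled positions. Let $\mathcal D'$ be the law of a draw from $\mathcal D$ whose label is replaced by a uniformly chosen different label. Given $I$, all points are independent, with law $\mathcal D$ on $S\cup\tilde S_C$ and law $\mathcal D'$ on $\tilde S_M$.

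An *error function* on a class $\mathcal F$ is a map $\mathcal E(f,z)\in[0,1]$ with $\sum_y\mathcal E(f,(x,y))\le k-1$ for all $f$ and $x$. The main example is the 0-1 error $\mathbb 1\{y\notin\arg\max_jf_j(x)\}$ used by Garg et al. For a binary score this is $\mathbb 1\{yf(x)<0\}$. The error probability of a randomized classifier is another example. A subscript denotes an average over a distribution or a dataset, with empty averages equal to zero. The definition gives

$$\mathcal E_{\mathcal D}(f)+(k-1)\,\mathcal E_{\mathcal D'}(f)\le k-1. \tag{1}$$

The *RATT certificate* is

$$B(f):=\mathcal E_S(f)+(k-1)-k\,\mathcal E_{\tilde S}(f).$$

A training algorithm sees $S\cup\tilde S$ as a multiset, without being told which points are clean. The exchangeability argument of Garg et al. uses the same convention. The algorithm may use an independent random seed. All maps are assumed measurable.

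We write $\mathrm{kl}(r\|s)$ for the relative entropy between Bernoulli laws with means $r$ and $s$, and $\mathrm{kl}_+(r\|s):=\mathrm{kl}(\max\{r,s\}\|s)$. For $\delta\in(0,1)$, define

$$\Lambda_\delta:=\xi_\delta+\log2,\qquad\text{where }\xi_\delta>0\text{ solves }e^{-\xi}(1+\xi+\xi^2/2)=\delta .$$

Then $\Lambda_\delta/\log(1/\delta)\to1$ as $\delta\to0$. Appendix A.4 shows that $\Lambda_\delta\le1.7\log(4/\delta)$ for all $\delta$.

## 3 Generalization Bound for RATT with Surrogate Losses

This section states our main bound and outlines the argument. Complete proofs are in Appendix A. Fix a class $\mathcal F$, a real-valued loss $\ell$ and a regularizer $R:\mathcal F\to\mathbb R$. Suppose that training returns

$$\hat f\in\arg\min_{f\in\mathcal F}\ R(f)+\sum_{z\in S\cup\tilde S}\ell(f,z). \tag{2}$$

The minimizer need not be unique. We impose one condition on the loss.

**Condition 1 (Alignment).** For every $f\in\mathcal F$ and all $z,z'$, if $\mathcal E(f,z)<\mathcal E(f,z')$ then $\ell(f,z)<\ell(f,z')$.

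The choice $\ell=\mathcal E$ is always aligned. A margin loss $\phi(yf(x))$ is aligned with the 0-1 error whenever

$$\phi(u)>\phi(v)\quad\text{for all }u<0\le v. \tag{3}$$

The logistic, hinge, squared hinge, exponential and sigmoid losses all satisfy (3). These five remain aligned if a zero score is counted as half an error.

**Theorem 1.** *Let $k=2$, let $\hat f$ satisfy (2), and assume Condition 1. For all $n,m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E_{\mathcal D}(\hat f)\le\mathcal E_S(\hat f)+1-2\mathcal E_{\tilde S}(\hat f)+\Big(\sqrt2+\frac m{2n}\Big)\sqrt{\frac{\Lambda_\delta}m}+\frac{\Lambda_\delta}{2n}. \tag{4}$$

Thus one may train with a surrogate loss and evaluate the certificate with classification errors. The remainder does not depend on the class, the regularizer or the scale of the loss.

The proof controls three sources of fluctuation: the mislabeled points, the division of the clean points between $S$ and $\tilde S_C$, and the number of mislabeled points. The first is the main difficulty, and we handle it with a general fact about ERM.

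**Theorem 2.** *Let $Z_1,\dots,Z_N$ be i.i.d. with law $\mu$, and let $g\in\mathcal F$ be a function of this sample. Let $G$ be an event, determined by the sample, on which $g$ minimizes $R(f)+\sum_i\ell(f,Z_i)$ over $\mathcal F$. Define*

$$p_i:=\mu\{z:\ell(g,z)\ge\ell(g,Z_i)\}\ \text{ on }G,\qquad p_i:=1\ \text{ off }G .$$

*On an extension of the probability space, there are i.i.d. uniform variables $U_1,\dots,U_N$ on $[0,1]$ such that almost surely $U_i\le p_i$ for every $i$.*

*Proof sketch.* Draw $K$ candidates for each training point, so that the possible samples form a grid $[K]^N$. Replacing any training points by candidates on which the current minimizer has smaller loss strictly lowers the optimal value. Hence each sample is the unique maximizer of the optimal value on a certain box. We attach to it a polynomial whose support on the grid is that box, and whose degree in the $i$th variable is about $Kp_i$. These $K^N$ polynomials are linearly independent, so they can be matched to distinct monomials that occur in them. The exponents of the matched monomial are independent and uniform, and they are bounded by the degrees. Finally, let $K\to\infty$. ∎

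We apply Theorem 2 to $\tilde S_M$, absorbing the clean data into the regularizer. For $\kappa,c>0$, define

$$h_\kappa(c):=\max\{r-\kappa s:\ r,s\in[0,1],\ \mathrm{kl}(r\|s)\le c\}.$$

The following three lemmas hold for every $k$.

**Lemma 1.** *Assume (2) and Condition 1. Condition on $I$, and suppose $m_1\ge1$. For any $\kappa,\xi>0$, with probability at least $1-e^{-\xi}$,*

$$\mathcal E_{\tilde S_M}(\hat f)-\kappa\,\mathcal E_{\mathcal D'}(\hat f)\le h_\kappa(\xi/m_1).$$

Taking $\kappa=1$ and using Pinsker's inequality gives, with probability at least $1-\delta$,

$$\mathcal E_{\tilde S_M}(\hat f)\le\mathcal E_{\mathcal D'}(\hat f)+\sqrt{\log(1/\delta)/(2m_1)} .$$

This is the inequality that Garg et al. postulate for deep models in their Assumption 1, expressed in terms of $m_1$. The deviation is the same as in Hoeffding's inequality for a fixed classifier.

**Lemma 2.** *Condition on $I$, the seed, $\tilde S_M$ and the multiset $S\cup\tilde S_C$. For any $\xi>0$, with probability at least $1-e^{-\xi}$,*

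$$m_2\,\mathrm{kl}_+\big(\mathcal E_{\tilde S_C}(\hat f)\,\big\|\,\mathcal E_{S\cup\tilde S_C}(\hat f)\big)\le\xi .$$

**Lemma 3.** *For any $\xi>0$, with probability at least $1-e^{-\xi}$, we have $m\,\mathrm{kl}(m_2/m\,\|\,1/k)\le\xi+\log2$.*

This three-part decomposition is due to Garg et al., who add the three deviations after a union bound. We instead add the three relative entropies using the chain rule, and convert to a deviation only once. This gives the sharper constant.

**Comparison with the original bound.** For 0-1 ERM and $m<n$, Theorem 1 of Garg et al. states that

$$\mathcal E_{\mathcal D}(\hat f)\le B(\hat f)+\Big(\sqrt2\,\mathcal E_{\tilde S}(\hat f)+2+\frac m{2n}\Big)\sqrt{\frac{\log(4/\delta)}m}. \tag{5}$$

**Proposition 1.** *Let $m\le n$ and $\delta\in(0,1)$. Whenever the right side of (5) is below $1$, the right side of (4) is strictly smaller than it.*

**Extension to multiclass classification.** Set $c_k:=\min\{k/\sqrt2,\ 2\sqrt k\}$ and

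$$\varepsilon_k(\Lambda):=\Big(c_k+\frac m{n\sqrt{2k}}\Big)\sqrt{\frac\Lambda m}+\frac\Lambda{2n}.$$

**Theorem 3.** *Let $k\ge2$, let $\hat f$ satisfy (2), and assume Condition 1. With probability at least $1-\delta$,*

$$\mathcal E_{\mathcal D}(\hat f)\le B(\hat f)+\varepsilon_k(\Lambda_\delta). \tag{6}$$

Theorem 1 is the case $k=2$. The multiclass theorem of Garg et al. covers the 0-1 loss, with remainder

$$\Big(2k+\sqrt k+\frac m{n\sqrt k}\Big)\sqrt{\frac{\log(4/\delta)}{2m}}. \tag{7}$$

Theorem 3 saves a factor of order $\sqrt k$. For $m\le n$, it is again stronger whenever the earlier bound is below $1$.

Theorem 3 also covers two standard surrogates.

* The loss $\phi(f_y(x)-\max_{j\ne y}f_j(x))$ is aligned with the 0-1 error under (3). This includes the multiclass hinge loss.
* For a model with class probabilities $q_f(y|x)>0$, cross-entropy is aligned with $\mathcal E(f,(x,y))=1-q_f(y|x)$. So (6) certifies the classifier that samples its prediction from $q_{\hat f}$. An argmax mistake forces $q_f(y|x)\le1/2$, so twice this bound certifies the argmax classifier.

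**Extension to Gibbs sampling.** Exact minimization can be replaced by sampling at any temperature.

**Corollary 1.** *Let $\ell\ge0$ satisfy Condition 1. Fix a probability measure $\Pi$ on $\mathcal F$ and $\theta>0$. Draw $\hat f$ from the law proportional to $\exp(-\theta\sum_{z\in S\cup\tilde S}\ell(f,z))\,\Pi(df)$. Then (6) holds with probability at least $1-\delta$ over the data and the draw.*

For a neural network with a Gaussian prior, this is the law targeted by Langevin training with weight decay. A sampler within total variation distance $\tau$ of it adds at most $\tau$ to the failure probability.

## 4 Generalization Bound for RATT with Convex Training

The squared loss $(1-yf(x))^2$ is not aligned, because it penalizes very large correct margins. Garg et al. treat it for linear models under hypothesis stability with parameter $\beta$. Their remainder contains the term $\sqrt{(4/\delta)(1/m+3\beta/(m+n))}$. We show that convexity is enough.

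**Theorem 4.** *Let $k=2$ and $\mathcal E(f,(x,y))=\mathbb 1\{yf(x)<0\}$. Let $\mathcal F$ be a convex subset of a vector space, with $f(x)$ linear in $f$, and let $R$ be convex. Let $\ell(f,(x,y))=\phi(yf(x))$, where $\phi:\mathbb R\to\mathbb R$ is convex and $\phi(v)<\phi(0)$ for some $v>0$. If $\hat f$ satisfies (2), then with probability at least $1-\delta$,*

$$\mathcal E_{\mathcal D}(\hat f)\le\mathcal E_S(\hat f)+1-2\mathcal E_{\tilde S}(\hat f)+\varepsilon_2(\Lambda_\delta+\log m).$$

The theorem applies to ridge and kernel ridge regression, the lasso, and the limit of gradient descent on least squares. It removes the stability assumption and makes the dependence on $1/\delta$ logarithmic. The price is the additional $\log m$.

*Proof sketch.* Fix a set $A$ of mislabeled points. If $\hat f$ errs on all of $A$, then by convexity it remains a minimizer after the increasing part of $\phi$ is flattened on $A$. The flattened loss is aligned, so Theorem 2 bounds the probability of this event. Summing over $A$ gives a Chernoff bound. The full proof is in Appendix B. ∎

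## 5 Limits and Implications

We first evaluate the bounds and then examine how far they can be strengthened. Proofs are in Appendix C.

**Size of the remainder.** The table uses $n=40{,}000$, $m=8{,}000$ and $\delta=0.1$, as in the image experiments of Garg et al. Here $\Lambda_\delta\approx6.02$. The entries are evaluations of the formulas, with $\mathcal E_{\tilde S}=1/2$ in (5). We ran no new experiments.

| Classes | Remainder in (5) or (7) | $\varepsilon_k(\Lambda_\delta)$ |
|---|---|---|
| 2 | 6.0% | 4.2% |
| 10 | 35.3% | 17.5% |
| 100 | 319% | 54.9% |

For ten classes, Garg et al. report 30.7%, somewhat below the value of (7).

**Optimality of the remainder.** Even a single fixed classifier forces a remainder of the size we obtain.

**Proposition 2.** *Fix $k$ and $\delta$, and let $n$ depend arbitrarily on $m$. Suppose the numbers $\epsilon_m$ satisfy $\Pr(\mathcal E_{\mathcal D}(\hat f)\le B(\hat f)+\epsilon_m)\ge1-\delta$ for every 0-1 ERM problem. Then*

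$$\liminf_{m\to\infty}\sqrt m\,\epsilon_m\ge\sqrt{k-1}\ \Phi^{-1}(1-\delta),$$

*where $\Phi$ is the standard normal distribution function.*

Let $m\to\infty$ with $m/n\to0$, and then let $\delta\to0$. The ratio of our remainder to this lower bound tends to $c_k/\sqrt{2(k-1)}$. This equals $1$ for $k=2$ and is below $1.52$ for every $k$.

**Necessity of alignment.** Over general classes, a margin loss must penalize every negative margin more than every positive one.

**Proposition 3.** *Suppose $\phi(u)\le\phi(v)$ for some $u<0<v$. There are a binary distribution, a class of nowhere-zero scores, and an ERM for $\phi(yf(x))$ such that, for the 0-1 error, $\mathcal E_{\mathcal D}(\hat f)=1$ while $B(\hat f)\to0$ in probability as $m\to\infty$.*

Together with Theorem 1, this is a characterization. RATT is valid for all distributions, all classes of nowhere-zero scores and all minimizers if and only if $\phi(u)>\phi(v)$ whenever $u<0<v$. In particular, convexity cannot be dropped from Theorem 4.

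**Multiclass cross-entropy.** In Section 3 we computed the cross-entropy certificate from predicted probabilities. Computing it from argmax errors is not valid in general.

**Proposition 4.** *For every $k\ge3$, there are a distribution and a class such that every cross-entropy ERM satisfies, for the 0-1 error, $\mathcal E_{\mathcal D}(\hat f)=1$ and $B(\hat f)\to0$ in probability as $m\to\infty$.*

Hence Assumption 1 of Garg et al. can fail for exact cross-entropy minimizers when $k\ge3$, although Lemma 1 establishes it when $k=2$.

## 6 Discussion and Connections to Prior Work

**Certificates from injected noise.** The closest work is Garg et al. (2021), to whom the procedure and the certificate are due. We know of no later strengthening of their theorems. Bansal et al. (2021) use label noise to bound the generalization gap of simple classifiers on self-supervised representations. Wild refitting (Wainwright, 2025; Hu and Simchi-Levi, 2025, 2026) bounds the excess risk of a black-box predictor by retraining on perturbed responses. Our results bound the classification error itself, from one training run.

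**Stability.** Classical high-probability comparisons between leave-one-out error and population error rely on stability or bounded complexity (Kearns and Ron, 1999; Bousquet and Elisseeff, 2002). Later exponential bounds also assume stability (Abou-Moustafa and Szepesvári, 2019; Feldman and Vondrák, 2019). RATT needs only the one-sided statement that training error is not much larger than population error. Lemma 1 shows that this direction follows from optimality and alignment.

**Scenario optimization.** Carè et al. (2015) determine the joint law of the tail probabilities of empirical costs for nondegenerate convex min-max programs. Campi and Garatti (2021, 2023) bound violation probabilities from above and below through the size of a compression set, with applications to support vector machines. These are the nearest statistical relatives of Theorem 2 that we know. Theorem 2 is one-sided, but it applies to every additive objective and needs no compression set.

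**Other related work.** Proving linear independence from a triangular evaluation matrix is a standard combinatorial technique (Babai and Frankl, 1992). Our Lemma 4 resembles the theorem that the refined index of a unique sink orientation of a grid is a bijection (Gärtner et al., 2008), although we assume no unique sink property. Lemma 5 adapts Reeve's (2024) proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality to lines of arbitrary slope. The martingale and the use of concavity come from that proof. The subset expansion in Theorem 4 follows Panconesi and Srinivasan (1997). Corollary 1 uses the representation of sampling as perturbed optimization from Maddison et al. (2014).

## 7 Conclusion and Future Work

The RATT certificate is valid for minimizers of every aligned loss, with a remainder of optimal order. The reason is that ERM overfits the entire distribution of its loss, in the sense of Theorem 2. The main remaining question is which conditions give a similar conclusion for early-stopped SGD. Our proof compares optimal values across datasets and does not address that case. We also do not know whether the $\log m$ in Theorem 4 is necessary.

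# Supplementary Material

We use three standard facts.

**(F1)** For $0\le s\le r\le1$,

$$2(r-s)^2\le\mathrm{kl}(r\|s),\qquad(r-s)^2\le2(1-s)\,\mathrm{kl}(r\|s),\qquad(\sqrt r-\sqrt s)^2\le\mathrm{kl}(r\|s).$$

The first two follow from $\mathrm{kl}(r\|s)=\int_s^r\frac{r-t}{t(1-t)}\,dt$. The third follows from the comparison of Hellinger distance with relative entropy.

**(F2)** By the chain rule and data processing, for all arguments in $[0,1]$,

$$\mathrm{kl}\big(wb+(1-w)r\,\big\|\,w'a+(1-w')s\big)\le\mathrm{kl}(w\|w')+w\,\mathrm{kl}(b\|a)+(1-w)\,\mathrm{kl}(r\|s).$$

**(F3)** (Hoeffding, 1963, Theorems 1 and 4.) Let $\bar X$ be the mean of $N$ draws, with or without replacement, from a population of numbers in $[0,1]$ with mean $a$. Then $\Pr(\bar X\ge r)\le e^{-N\mathrm{kl}(r\|a)}$ for $r\in[a,1]$. Consequently, $\Pr(N\,\mathrm{kl}_+(\bar X\|a)>\xi)\le e^{-\xi}$ for $\xi>0$.

## A Proofs from Section 3

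### A.1 Proof of Theorem 2

We begin with a finite statement. Write $[K]=\{1,\dots,K\}$.

**Lemma 4.** *Let $V:[K]^N\to[-\infty,\infty)$. Suppose that each $J\in[K]^N$ lies in a box $Q(J)=Q_1(J)\times\dots\times Q_N(J)\subseteq[K]^N$ such that $V(J')<V(J)$ for all $J'\in Q(J)\setminus\{J\}$. Put $d_i(J):=K-|Q_i(J)|$. Then there is a bijection $\pi:[K]^N\to\{0,\dots,K-1\}^N$ with $\pi(J)_i\le d_i(J)$ for all $J$ and $i$.*

*Proof.* Define the real polynomials

$$P_J(t_1,\dots,t_N):=\prod_{i=1}^N\ \prod_{a\in[K]\setminus Q_i(J)}(t_i-a).$$

For $J'\in[K]^N$, we have $P_J(J')\ne0$ exactly when $J'\in Q(J)$. Order the grid by increasing $V$, breaking ties arbitrarily. The matrix $(P_J(J'))_{J,J'}$ is then triangular with nonzero diagonal. Hence the $K^N$ polynomials $P_J$ are linearly independent.

The degree of $P_J$ in $t_i$ is $d_i(J)\le K-1$. We can therefore write $P_J=\sum_\alpha C_{J,\alpha}t^\alpha$, with $\alpha$ ranging over $\{0,\dots,K-1\}^N$. The matrix $C$ is square and has independent rows, so some term in the Leibniz expansion of its determinant is nonzero. That term gives a bijection $\pi$ with $C_{J,\pi(J)}\ne0$ for every $J$. The monomial $t^{\pi(J)}$ occurs in $P_J$, so $\pi(J)_i\le d_i(J)$. ∎

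*Proof of Theorem 2.* Fix $K\ge2$ and draw an i.i.d. array $(Z_{i,a})_{i\in[N],a\in[K]}$ from $\mu$. Each $J\in[K]^N$ selects a sample $Z_J:=(Z_{i,J_i})_{i\in[N]}$. Let $g_J$ be the value of $g$ on this sample, and let $L_J(f):=R(f)+\sum_i\ell(f,Z_{i,J_i})$.

If $Z_J\in G$, set

$$V(J):=L_J(g_J),\qquad Q_i(J):=\{J_i\}\cup\{a:\ell(g_J,Z_{i,a})<\ell(g_J,Z_{i,J_i})\}.$$

Otherwise set $V(J):=-\infty$ and $Q_i(J):=\{J_i\}$. In both cases $V(J)\le L_J(f)$ for every $f\in\mathcal F$.

If $Z_J\in G$ and $J'\in Q(J)\setminus\{J\}$, then

$$V(J')\le L_{J'}(g_J)<L_J(g_J)=V(J).$$

If $Z_J\notin G$, the box $Q(J)$ is a singleton. So Lemma 4 applies to every realization of the array. Let $\pi$ be the first bijection satisfying its conclusion, in a fixed ordering of all bijections. This choice is measurable.

Now draw $J$ uniformly and independently of the array. Then $Z_J\sim\mu^N$. Let $p$ be the vector in the theorem, computed from $Z_J$. Its law does not depend on $K$. Put $U^K:=\pi(J)/(K-1)$. Since $\pi$ is a bijection for every array, $U^K$ is uniform on $\{0,\frac1{K-1},\dots,1\}^N$.

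Given $(J,Z_J)$, the unselected entries of the array are i.i.d. with law $\mu$. Thus $d_i(J)$ is conditionally $\mathrm{Bin}(K-1,p_i)$. This is also true off $G$, where $p_i=1$ and $d_i(J)=K-1$. It follows that

$$\mathbb E\,(U_i^K-p_i)_+\le\mathbb E\,\Big|\frac{d_i(J)}{K-1}-p_i\Big|\le\frac1{2\sqrt{K-1}}.$$

The laws of $(p,U^K)$ on the compact set $[0,1]^{2N}$ have a weakly convergent subsequence as $K\to\infty$. Under the limit, the first marginal is the law of $p$, the second is uniform on $[0,1]^N$, and $\mathbb E(U_i-p_i)_+=0$ for every $i$. Given the original sample, draw $U$ from the conditional law of the second component given that the first equals $p$. This is the required extension. ∎

### A.2 Proofs of Lemmas 1, 2 and 3

**Lemma 5.** *Let $F_N$ be the empirical distribution function of $N$ i.i.d. uniform variables on $[0,1]$. For $\kappa,\xi>0$, with probability at least $1-e^{-\xi}$,*

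$$\sup_{t\in[0,1]}\big(F_N(t)-\kappa t\big)\le h_\kappa(\xi/N).$$

*Proof.* Put $c:=\xi/N$. For $\lambda>0$, consider the process used by Reeve (2024),

$$W(t):=(1+\lambda)^{-N}(1+\lambda/t)^{NF_N(t)},\qquad t\in(0,1].$$

Let $t'<t$. Given $F_N$ on $[t,1]$, the count $NF_N(t')$ is $\mathrm{Bin}(NF_N(t),t'/t)$. Hence $W$ is a nonnegative martingale as $t$ decreases, and $W(1)=1$. Doob's inequality on nested finite grids, together with right-continuity, gives $\Pr(\sup_tW(t)>e^\xi)\le e^{-\xi}$. So for each fixed $\lambda$, with probability at least $1-e^{-\xi}$,

$$F_N(t)\le\rho_\lambda(t):=\frac{c+\log(1+\lambda)}{\log(1+\lambda/t)}\qquad\text{for all }t\in(0,1]. \tag{8}$$

The function $\rho_\lambda$ is concave, because $\lambda/\log(1+\lambda/t)=\int_0^1t^{1-\alpha}(t+\lambda)^\alpha\,d\alpha$ and each integrand is concave in $t$.

It remains to choose $\lambda$. For $r\in(0,1)$, let $s=s(r)\in(0,r)$ be the unique solution of $\mathrm{kl}(r\|s)=c$. It is continuous in $r$. Set $\lambda=(r-s)/(1-r)$, so that

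$$1+\lambda=\frac{1-s}{1-r},\qquad1+\frac\lambda s=\frac{r(1-s)}{s(1-r)}.$$

Substitution gives $\rho_\lambda(s)=r$ and

$$\rho_\lambda'(s)=\sigma(r):=\frac{r-s}{s(1-s)\log\frac{r(1-s)}{s(1-r)}}.$$

As $r\to1$, we have $s\to e^{-c}$, so $\sigma(r)\to0$. As $r\to0$, the inequality $c\le r\log(r/s)$ forces $r/s\to\infty$, so $\sigma(r)\sim(r/s)/\log(r/s)\to\infty$. By continuity, some $r$ satisfies $\sigma(r)=\kappa$.

For this deterministic choice, (8) and concavity give $F_N(t)\le r+\kappa(t-s)$ on $(0,1]$, and at $t=0$ by right-continuity. Finally, $r-\kappa s\le h_\kappa(c)$. ∎

*Proof of Lemma 1.* Condition further on $S$, $\tilde S_C$ and the seed. Then $\hat f$ is a function of the $N=m_1$ mislabeled points $Z_1,\dots,Z_N$, which are i.i.d. with law $\mathcal D'$. It minimizes their total loss plus the fixed regularizer $R(f)+\sum_{z\in S\cup\tilde S_C}\ell(f,z)$. Apply Theorem 2 with $G$ the whole space. Let $F_N$ be the empirical distribution function of the resulting $U_i$.

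For $\tau\in[0,1]$, put $s_\tau:=\mathcal D'\{z:\mathcal E(\hat f,z)>\tau\}$. Suppose that $\mathcal E(\hat f,Z_i)>\tau$. By Condition 1, any $z$ with $\ell(\hat f,z)\ge\ell(\hat f,Z_i)$ satisfies $\mathcal E(\hat f,z)\ge\mathcal E(\hat f,Z_i)>\tau$. Hence $U_i\le p_i\le s_\tau$. Integrating over $\tau$, we obtain

$$\mathcal E_{\tilde S_M}(\hat f)\le\int_0^1F_N(s_\tau)\,d\tau\le\kappa\,\mathcal E_{\mathcal D'}(\hat f)+\sup_{t\in[0,1]}\big(F_N(t)-\kappa t\big).$$

Lemma 5 completes the proof. The supremum accounts for any dependence between $s_\tau$ and the $U_i$. ∎

*Proof of Lemma 2.* The conditioning determines $\hat f$, since the algorithm sees only a multiset and its seed. Given $I$, the $n+m_2$ clean points are i.i.d. and independent of $\tilde S_M$ and the seed. Given their multiset, $\tilde S_C$ is therefore a uniform sample of size $m_2$ without replacement. Apply (F3). The case $m_2=0$ is trivial. ∎

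*Proof of Lemma 3.* Apply (F3) at level $\xi+\log2$ to both $m_2/m$ and $m_1/m$, and take a union bound. ∎

### A.3 Proof of Theorems 1 and 3

Write $\Lambda=\Lambda_\delta$ and $\gamma=\Lambda/m$, and suppress the argument $\hat f$. Fix a deterministic $\eta\in[0,1)$, to be chosen in Part 3. Define

$$w:=m_2/m,\qquad a:=\mathcal E_{S\cup\tilde S_C},\qquad b:=\max\{\mathcal E_{\tilde S_C},a\}.$$

**Part 1: three relative entropies.** If $m_1\ge1$, let $\kappa:=(1-\eta)(1-1/k)/(1-w)$, which is determined by $I$. Let $(r,s)$ minimize $\mathrm{kl}(r\|s)$ over the pairs in $[0,1]^2$ that satisfy

$$r-\kappa s\ge\mathcal E_{\tilde S_M}-\kappa\,\mathcal E_{\mathcal D'}. \tag{9}$$

A minimizer exists, because this set is nonempty and compact and $\mathrm{kl}$ is lower semicontinuous. If $m_1=0$, take $r=s=\mathcal E_{\mathcal D'}$. Set

$$\Gamma_0:=m\,\mathrm{kl}(w\|1/k),\qquad\Gamma_1:=m_1\,\mathrm{kl}(r\|s),\qquad\Gamma_2:=m_2\,\mathrm{kl}(b\|a).$$

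If the inequality in Lemma 1 holds, then a pair attaining $h_\kappa(\xi/m_1)$ satisfies (9), and so $\Gamma_1\le\xi$. Therefore

$$\Pr(\Gamma_1>\xi\mid I)\le e^{-\xi}\qquad\text{for all }\xi>0. \tag{10}$$

The variable $\Gamma_0$ is determined by $I$. Both $\Gamma_0$ and $\Gamma_1$ are determined by the conditioning in Lemma 2. Let $E_0,E_1,E_2$ be standard exponential variables, independent of each other and of everything else. Applying Lemma 2, then (10), then Lemma 3 gives

$$\begin{aligned}\Pr(\Gamma_0+\Gamma_1+\Gamma_2>\Lambda)&\le\Pr(\Gamma_0+\Gamma_1+E_2>\Lambda)\\&\le\Pr(\Gamma_0+E_1+E_2>\Lambda)\\&\le\Pr(E_0+E_1+E_2>\Lambda-\log2)=\delta.\end{aligned}$$

The rest of the argument is deterministic and takes place on the event $\Gamma_0+\Gamma_1+\Gamma_2\le\Lambda$.

**Part 2: combining them.** Define

$$\nu:=\frac ak+\Big(1-\frac1k\Big)\mathcal E_{\mathcal D'},\qquad r^*:=wb+(1-w)r,\qquad s^*:=\frac ak+\Big(1-\frac1k\Big)s.$$

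By (F2), $\mathrm{kl}(r^*\|s^*)\le\gamma$. We also have $\mathcal E_{\tilde S}\le wb+(1-w)\mathcal E_{\tilde S_M}$. Multiplying (9) by $1-w$ therefore gives

$$\mathcal E_{\tilde S}-(1-\eta)\nu\le r^*-(1-\eta)s^*\le h_{1-\eta}(\gamma).$$

This also holds when $m_1=0$, since then $s^*=\nu$ and $r^*=b$.

By (1), $k\nu\le a+k-1-\mathcal E_{\mathcal D}$. Hence

$$k\,\mathcal E_{\tilde S}\le(1-\eta)(a+k-1-\mathcal E_{\mathcal D})+k\,h_{1-\eta}(\gamma).$$

Rearranging and using $a+k-1-\mathcal E_{\mathcal D}\ge k-2$, we get

$$\mathcal E_{\mathcal D}\le a+k-1-k\,\mathcal E_{\tilde S}+\big[k\,h_{1-\eta}(\gamma)-\eta(k-2)\big]. \tag{11}$$

**Part 3: choosing $\eta$.** If $c_k=k/\sqrt2$, take $\eta=0$. By (F1), the bracket in (11) is at most $k\sqrt{\gamma/2}=c_k\sqrt\gamma$.

Otherwise $c_k=2\sqrt k$. We may assume $k\gamma<4$, since otherwise (6) follows from $B\ge-1$ and $\mathcal E_{\mathcal D}\le1$. Take $\eta=\sqrt{k\gamma}/2$. Whenever $\mathrm{kl}(r'\|s')\le\gamma$, (F1) and the AM–GM inequality give

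$$r'-s'\le\sqrt{2(1-s')\gamma}\le\eta(1-s')+\frac\gamma{2\eta}.$$

Thus $h_{1-\eta}(\gamma)\le\eta+\gamma/(2\eta)$. The bracket in (11) is then at most $2\eta+k\gamma/(2\eta)=c_k\sqrt\gamma$.

**Part 4: replacing $a$ by $\mathcal E_S$.** Since $(n+m_2)a=n\mathcal E_S+m_2\mathcal E_{\tilde S_C}$, (F1) gives

$$a-\mathcal E_S=\frac{m_2}n(\mathcal E_{\tilde S_C}-a)\le\frac1n\sqrt{\frac{m_2\Gamma_2}2}.$$

The last inequality in (F1) gives $\sqrt{m_2}\le\sqrt{m/k}+\sqrt{\Gamma_0}$. Also, $\Gamma_2\le\Lambda$ and $\sqrt{\Gamma_0\Gamma_2}\le\Lambda/2$. Therefore

$$a-\mathcal E_S\le\frac m{n\sqrt{2k}}\sqrt{\frac\Lambda m}+\frac\Lambda{2n}.$$

Substituting this and Part 3 into (11) proves (6). Since $c_2=\sqrt2$, the case $k=2$ is (4). ∎

### A.4 Proof of Proposition 1

We first show that $\Lambda_\delta\le1.7\log(4/\delta)$. By the definition of $\xi_\delta$, it suffices that

$$1.7\log(1+\xi+\xi^2/2)-0.7\xi\le2.4\log2\qquad\text{for all }\xi\ge0.$$

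The derivative of the left side has the sign of $1+\xi-0.35\xi^2$. The maximum is therefore attained at $\xi=(1+\sqrt{2.4})/0.7$, where the value is below $1.57$. The right side exceeds $1.66$.

Put $t:=\sqrt{\log(4/\delta)/m}$ and $\rho:=m/(2n)\le1/2$. The remainder in (4) is at most

$$\sqrt{1.7}\,(\sqrt2+\rho)\,t+0.85t^2\le(2+\rho)\,t+0.85t^2 .$$

This inequality is linear in $\rho$ and holds at $\rho=0$ and $\rho=1/2$. If the right side of (5) is below $1$, then $\mathcal E_{\tilde S}>t$. Thus $0.85t^2<\sqrt2\,\mathcal E_{\tilde S}\,t$, which proves the proposition. ∎

The multiclass comparison is similar. If $B$ plus (7) is below $1$, then $B\ge-1$ forces $t<1$. For $m\le n$,

$$\varepsilon_k(\Lambda_\delta)\le1.31\Big(k+\frac m{n\sqrt k}\Big)\frac t{\sqrt2}+0.85t^2 .$$

So (7) exceeds $\varepsilon_k(\Lambda_\delta)$ by at least $(0.69k+\sqrt k-0.31/\sqrt k)\,t/\sqrt2-0.85t^2$, which is positive.

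### A.5 Proof of Corollary 1

Independently of the data, let $t_1<t_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, with i.i.d. marks $f_j\sim\Pi$. Write $L(f)=\sum_{z\in S\cup\tilde S}\ell(f,z)$. Let $\hat\jmath$ be the smallest index minimizing $\log t_j+\theta L(f_j)$. It exists because $L\ge0$ and $t_j\to\infty$.

Fix the data. By the mapping theorem, the pairs $(t_je^{\theta L(f_j)},f_j)$ form a Poisson process with intensity $dt\otimes e^{-\theta L(f)}\Pi(df)$. The mark $f_{\hat\jmath}$ of its first point therefore has the Gibbs law.

Now fix the marked process instead. Then $\hat\jmath$ solves (2) over the class $\mathbb N$, with regularizer $j\mapsto\log t_j$, loss $\theta\ell(f_j,z)$ and error $\mathcal E(f_j,z)$. This loss is aligned, and $\hat\jmath$ depends on the data only as a multiset. Apply Theorem 3 and average over the marked process. ∎

## B Proofs from Section 4

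*Proof of Theorem 4.* By convexity, $\phi(u)>\phi(0)$ for all $u<0$. If $\phi$ attains its minimum at some $u_0$, then $u_0>0$, and we set $\bar\phi(u):=\phi(\min\{u,u_0\})$. Otherwise $\phi$ is nonincreasing, and we set $\bar\phi:=\phi$. In both cases $\bar\phi$ is convex and nonincreasing, and it agrees with $\phi$ on $(-\infty,0]$. In particular, it satisfies (3).

Condition on $I$, $S$, $\tilde S_C$ and the seed. Suppose $N=m_1\ge1$, and let $Z_1,\dots,Z_N$ be the mislabeled points. For $A\subseteq[N]$, let $G_A$ be the event that $\hat f$ errs on $Z_i$ for every $i\in A$.

**Part 1.** We claim that for every $s\in(0,1]$,

$$\Pr\big(G_A,\ \mathcal E_{\mathcal D'}(\hat f)\le s\big)\le s^{|A|}. \tag{12}$$

This is trivial for $A=\emptyset$. Otherwise, let $L$ be the objective in (2). Let $\bar L$ be the convex objective obtained by using $\bar\phi$ in place of $\phi$ at the points indexed by $A$.

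On $G_A$, the margins of $\hat f$ at those points are strictly negative. For any $f\in\mathcal F$, they remain negative for $f_t:=(1-t)\hat f+tf$ when $t>0$ is small. For such $t$,

$$\bar L(\hat f)=L(\hat f)\le L(f_t)=\bar L(f_t)\le(1-t)\bar L(\hat f)+t\bar L(f).$$

Hence $\hat f$ minimizes $\bar L$ on the event $G_A$.

Condition also on $(Z_i)_{i\notin A}$, and absorb the losses of all the fixed points into the regularizer. Apply Theorem 2 to $(Z_i)_{i\in A}$, with the loss $\bar\phi(yf(x))$ and the event $G_A$. On $G_A$, property (3) gives $U_i\le p_i\le\mathcal E_{\mathcal D'}(\hat f)$ for all $i\in A$. The event in (12) therefore implies that $U_i\le s$ for all $i\in A$, which has probability $s^{|A|}$.

**Part 2.** Let $H=N\mathcal E_{\tilde S_M}(\hat f)$ be the number of errors on the mislabeled points. For $\lambda>0$, we have $(1+\lambda)^H=\sum_{A\subseteq[N]}\lambda^{|A|}\mathbb 1_{G_A}$. By (12),

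$$\mathbb E\big[(1+\lambda)^H\,\mathbb 1\{\mathcal E_{\mathcal D'}(\hat f)\le s\}\big]\le(1+\lambda s)^N .$$

For $j\in[N]$ and $0<s<j/N$, Markov's inequality now gives

$$\Pr\big(H\ge j,\ \mathcal E_{\mathcal D'}(\hat f)\le s\big)\le\inf_{\lambda>0}\frac{(1+\lambda s)^N}{(1+\lambda)^j}=e^{-N\mathrm{kl}(j/N\|s)}.$$

Fix $\xi>0$. For each $j\in[N]$, let $s_j\in(0,j/N)$ solve $N\,\mathrm{kl}(j/N\|s_j)=\xi+\log m$. If $N\,\mathrm{kl}_+(H/N\|\mathcal E_{\mathcal D'}(\hat f))>\xi+\log m$, then $H\ge1$ and $\mathcal E_{\mathcal D'}(\hat f)<s_H$. A union bound over the $N\le m$ values of $j$ yields

$$\Pr\big(m_1\,\mathrm{kl}_+(\mathcal E_{\tilde S_M}\|\mathcal E_{\mathcal D'})>\xi+\log m\ \big|\ I\big)\le e^{-\xi}. \tag{13}$$

**Part 3.** Follow Appendix A.3 with $k=2$ and $\eta=0$. The pair $(\max\{\mathcal E_{\tilde S_M},\mathcal E_{\mathcal D'}\},\mathcal E_{\mathcal D'})$ satisfies (9). So (13) gives (10) with $\Gamma_1-\log m$ in place of $\Gamma_1$, and this is trivially true when $m_1=0$. Condition 1 was used only to obtain (10). Consequently,

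$$\Gamma_0+\Gamma_1+\Gamma_2\le\Lambda_\delta+\log m$$

with probability at least $1-\delta$. Parts 2–4 of Appendix A.3, with $\Lambda=\Lambda_\delta+\log m$, finish the proof. ∎

## C Proofs from Section 5

*Proof of Proposition 2.* Let the true label be constant, and let $\mathcal F$ consist of one classifier that always predicts it without ties. Then $\mathcal E_{\mathcal D}=\mathcal E_S=0$ and $\mathcal E_{\tilde S}=m_1/m$, so $\mathcal E_{\mathcal D}-B=1-km_2/m$. By the central limit theorem, $\sqrt m\,(\mathcal E_{\mathcal D}-B)$ converges in law to $\mathcal N(0,k-1)$. Its $(1-\delta)$-quantile, which is at most $\sqrt m\,\epsilon_m$, converges to $\sqrt{k-1}\,\Phi^{-1}(1-\delta)$. ∎

In the remaining two proofs, $x$ is uniform on $[0,1]$, the true label is always $1$, and $R=0$. The training inputs are almost surely distinct.

*Proof of Proposition 3.* For a finite set $A\subset[0,1]$, let $f_A$ equal $-u>0$ on $A$ and $-v<0$ elsewhere. Let $\mathcal F$ be the class of all these functions. Each has population error $1$, and the training objective can be minimized separately at each input.

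A point labeled $-1$ has loss $\phi(u)$ if its input is in $A$, and loss $\phi(v)$ otherwise. So it is optimal to include that input in $A$. For the points labeled $1$, there are two cases.

* If $\phi(-u)\le\phi(-v)$, taking $A$ to be the set of all training inputs gives an ERM. Then $\mathcal E_S=0$ and $B=1-2m_1/m\to0$ in probability.
* Otherwise, taking $A$ to be the set of inputs labeled $-1$ gives an ERM. It misclassifies every training point, so $B=1+1-2=0$.

Both rules depend only on the training multiset. ∎

*Proof of Proposition 4.* Let $q^0$ be a probability vector with all entries in $(0,2/5)$ and a unique maximum at label $2$. Such a vector exists because $1/k<2/5$. For $y\ge2$, let $q^y$ put mass $1/2$ on label $1$ and mass $2/5$ on label $y$, and spread the remaining $1/10$ evenly over the other $k-2$ labels.

Let $\mathcal F$ consist of the predictors that output $q^0$ outside some finite set and take values in $\{q^2,\dots,q^k\}$ on that set. Every such predictor has population error $1$.

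At a training point labeled $y\ge2$, cross-entropy is uniquely minimized by $q^y$. At a training point labeled $1$, it is minimized exactly by $q^2,\dots,q^k$. Thus every ERM has argmax label $1$ at every training input. It follows that $\mathcal E_S=0$ and $\mathcal E_{\tilde S}=m_1/m$, so $B=km_2/m-1\to0$ in probability.

In this example $\mathcal E_{\tilde S_M}=1$ whenever $m_1\ge1$, while $\mathcal E_{\mathcal D'}=1-1/(k-1)$. This contradicts Assumption 1 of Garg et al. for large $m$. ∎
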